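\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand\bs{{\bf s}}
\newcommand\E{\mathbb{E}}
\newcommand\PHP{\mathit{PHP}}
\newcommand\Bad{\mathit{Bad}}
\newcommand\CC{\mathit{Clique}_{n,\omega}\cup\mathit{Color}_{n,\xi}}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\Cl{Cl}

\begin{document}

\title{Lower bounds for random cutting planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\delta$-random cutting planes refutation may use a random set of arbitrary linear inequalities as extra axioms, provided that each truth assignment satisfies the set with probability at least $1-\delta$. We show that for every constant $0<\delta<1$ such refutations of the clique-coloring formulas have $n^{\Omega(\sqrt\xi)}$ lines, when the number of colors $\xi$ is large and the clique size $\omega$ is at most a small power of $n$. The exponent is optimal for $\omega\ge2\xi$. More generally, we prove a lifting theorem from width in random resolution to size in random cutting planes, with a polynomially small loss in the error. The method also gives a lower bound for monotone real circuits with arbitrary monotone oracles of constant locality, when locality is measured on complete multipartite graphs with $\sqrt n$ vertices isolated.
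\end{abstract}

\maketitle

\section{Introduction}

Let $\Psi$ be a set of clauses, written in the usual way as linear inequalities. By a \emph{cutting planes refutation} of $\Psi$ we mean a sequence of linear inequalities with real coefficients, in which each line belongs to $\Psi$ or is implied over $\{0,1\}$ by at most two earlier lines, and whose last line has no $0$-$1$ solution. This is the semantic system of \cite{FHL}. It contains resolution and ordinary cutting planes.

Feasible interpolation \cite{Kra97,Pud,HC,FHL} gives exponential lower bounds for this system. The standard hard example is the set $\CC$, where $n\ge\omega>\xi$. Its variables $p_{ij}$ describe a graph on $[n]$, the variable $q_{ui}$ says that $i$ is the $u$-th vertex of a clique, and $r_{ic}$ says that $i$ has color $c$. For $u\ne v$ in $[\omega]$, $i\ne j$ in $[n]$ and $c\ne c'$ in $[\xi]$, the clauses are:
\begin{enumerate}
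\item $\{q_{u1},\dots,q_{un}\}$,
\item $\{\neg q_{ui},\neg q_{vi}\}$,
\item $\{\neg q_{ui},\neg q_{vj},p_{ij}\}$,
\item $\{r_{i1},\dots,r_{i\xi}\}$,
\item $\{\neg r_{ic},\neg r_{ic'}\}$,
\item $\{\neg r_{ic},\neg r_{jc},\neg p_{ij}\}$.
\end{enumerate}

A \emph{$\delta$-random cutting planes refutation} of $\Psi$ is a probability distribution on pairs $(\pi_\bs,\Delta_\bs)$, where $\Delta_\bs$ is a set of linear inequalities, $\pi_\bs$ is a cutting planes refutation of $\Psi\cup\Delta_\bs$, and
\begin{itemize}
\item every truth assignment falsifies some member of $\Delta_\bs$ with probability at most $\delta$.
\end{itemize}
Its number of lines is the maximum over all $\pi_\bs$. With clauses and resolution in place of inequalities and cutting planes, this is the \emph{random resolution} of Buss, Ko{\l}odziejczyk and Thapen \cite{BKT}.

The extra axioms may mix the clique variables with the color variables, which obstructs interpolation. Kraj\'{\i}\v cek \cite{Kra17} dealt with this for random resolution by deleting one side of each rectangle of inputs on which an extra axiom fails. He obtained the lower bound $\min(1/(2\sqrt\delta),\,n^{\Omega(\sqrt\xi)})$ for $\CC$, which is trivial for constant $\delta$. Pudl\'ak and Thapen \cite{PT} proved lower bounds for random resolution with constant $\delta$, for the pigeonhole principle among other formulas. Their tool is a fixing lemma for sets of narrow clauses. A recent account is in \cite{Pap}. Sheshadri \cite{She} has lower bounds for systems stronger than cutting planes, but without random axioms. We know of no earlier lower bound for random cutting planes with constant error.

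We prove that the bound $n^{\Omega(\sqrt\xi)}$ holds for cutting planes and for every constant error. Our range of $\omega$ is smaller than the one in \cite{Kra17}. Throughout, $C$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{thm}\label{main}
Let $\omega>\xi$, $n\ge\omega^C$, $0<\delta<1$ and $(1-\delta)\xi\ge100$.
\begin{enumerate}
\item Every $\delta$-random cutting planes refutation of $\CC$ has $n^{\Omega(\sqrt{(1-\delta)\xi})}$ lines.
\item If $\omega\ge2\xi$, there is one with $n^{O(\sqrt{\xi\ln(1/\delta)})}$ lines.
\end{enumerate}
\end{thm}

For constant $\delta$ and $\xi=n^{\Omega(1)}$ the lower bound is $2^{n^{\Omega(1)}}$. Part (2) adapts a sampling construction of Kraj\'{\i}\v cek and Oliveira \cite[Lemma 2]{KO}.

The proof is not tied to these formulas. For a set $\Psi$ of clauses in variables $z_1,\dots,z_N$, let $\Psi^{(M)}$ have the variables $q_{ia}$ and $r_{ia}$, for $i\in[N]$ and $a\in[M]$. It contains the clauses $\{q_{i1},\dots,q_{iM}\}$. For every $D\in\Psi$ and every choice of $a_i\in[M]$ for the variables $z_i$ of $D$, it also contains the clause obtained from $D$ by renaming each $z_i$ to $r_{ia_i}$ and adding the literals $\neg q_{ia_i}$.

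\begin{thm}\label{lift}
Let $\Psi$ be an unsatisfiable set of clauses in $N\ge2$ variables, and let $M\ge N^C$.
\begin{enumerate}
\item If $\Psi^{(M)}$ has a $\delta$-random cutting planes refutation with $k$ lines, then $\Psi$ has a $(\delta+M^{-1/15})$-random resolution refutation of width at most $3+48\log k/\log M$.
\item If $\Psi$ has a $\delta$-random resolution refutation of width $w\ge1$, then $\Psi^{(M)}$ has a $\delta$-random cutting planes refutation with $M^{O(w)}$ lines.
\end{enumerate}
\end{thm}

Without random axioms, a lifting theorem of this kind is due to Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS}. It was simplified in \cite{LMMPZ}, and de Rezende and Vinyals \cite{dRV} applied it to clique-coloring by viewing that problem as a lifted pigeonhole principle. We take the same view.

Our third result concerns monotone circuits with local oracles, which were introduced in \cite{Kra18} as interpolants for refutations that make errors. The locality of such a circuit is the probability that some oracle separates a random clique from a random colorable graph. In \cite{KO} a bound $n^{\Omega(\sqrt\omega/d)}$ is proved for $\xi=\omega-1$ and locality at most $1/16$, assuming that each clique is accepted by at most $d$ oracles. We need no assumption on the oracles, but we measure locality on slightly different graphs.

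For $\chi:[n]\to[\xi]$ let $G_\chi$ be the graph joining all pairs of vertices of different colors. Let $G_\chi-H$ be $G_\chi$ without the edges that touch the vertex set $H$. An $\omega$-clique is regarded as a graph on $[n]$ with no other edges. A monotone real circuit has nondecreasing real functions of at most two arguments as gates \cite{Pud}.

\begin{thm}\label{oracle}
Let $n,\omega,\xi,\delta$ be as in Theorem \ref{main}. Consider a monotone real circuit whose inputs are edge variables and arbitrary monotone real functions $h_1,\dots,h_d$ of the graph. Assume that its value on every $\omega$-clique exceeds its value on every $G_\chi$, and that
$$\Pr[\,\exists j\ \ h_j(K)>h_j(G_\chi-H)\,]\le\delta,$$
where the $\omega$-clique $K$, the coloring $\chi$ and the set $H$ of $\lfloor\sqrt n\rfloor$ vertices are uniform and independent. Then the circuit has $n^{\Omega(\sqrt{(1-\delta)\xi})}$ nodes.
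\end{thm}

The problem left open in \cite{Kra18,KO} corresponds to $H=\emptyset$, and we do not settle it.

Section \ref{s2} turns refutations into protocols between a player who holds pointers and a player who holds tables. Section \ref{s3} simulates a protocol by a narrow refutation \emph{while the pointers stay fixed}. Because they stay fixed, the errors may depend on them arbitrarily, and only the dependence on the tables has to be controlled. Section \ref{s4} controls it by an isoperimetric inequality. The three theorems are proved in Section \ref{s5}.

\section{From refutations to protocols}\label{s2}

Let $\omega,\xi\ge2$ be arbitrary integers. A \emph{term} is a partial function $\beta$ from $[\omega]$ to $[\xi]$. We write $|\beta|$ for the size of its domain and $[\beta]\subseteq[\xi]^\omega$ for the set of its total extensions. For a set $\Phi$ of terms put $[\Phi]:=\bigcup_{\beta\in\Phi}[\beta]$. We think of these terms as forbidden, and call $\Phi$ \emph{contradictory} if $[\Phi]=[\xi]^\omega$. The set $\PHP$ of all terms $\{u\mapsto c,\ v\mapsto c\}$ with $u\neq v$ is contradictory when $\omega>\xi$.

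Let $\Cl_w(\Phi)$ be the least set of terms of size at most $w$ such that:
\begin{enumerate}
\item it contains every term of size at most $w$ that extends a member of $\Phi$ or of $\Cl_w(\Phi)$;
\item if $|\beta|<w$, $i\notin\dom\beta$ and it contains $\beta\cup\{i\mapsto c\}$ for all $c\in[\xi]$, then it contains $\beta$.
\end{enumerate}
We say that $\Phi$ is \emph{refutable in width $w$} if the empty term belongs to $\Cl_w(\Phi)$. A contradictory set is refutable in width $\omega$. For $\xi=2$ we identify a clause with the minimal term falsifying it. Rules (1) and (2) are then weakening and resolution, so a set refutable in width $w$ has a resolution refutation of width at most $w$.

Fix a \emph{table size} $m$. A \emph{row} is an element $x\in[m]^\omega$, and a \emph{column} is a function $y:[\omega]\times[m]\to[\xi]$. The sets $\{i\}\times[m]$ are the \emph{blocks} of positions. The row $x$ reads from $y$ the string $y_x\in[\xi]^\omega$ given by $y_x(i):=y(i,x_i)$.

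We use the protocols with inequalities of \cite{HP,Sok}. A \emph{protocol} has nodes $1,\dots,k$. Each node has at most two children, which are smaller nodes, and a node without children is a \emph{leaf}. Node $a$ carries real functions $f_a$ on rows and $g_a$ on columns, and it is \emph{consistent} with $(x,y)$ if $g_a(y)<f_a(x)$. We require that:
\begin{itemize}
\item node $k$ is consistent with every pair;
\item if a node other than a leaf is consistent with $(x,y)$, then so is one of its children.
\end{itemize}

Put $Z_a(x):=\{y_x : a\text{ is consistent with }(x,y)\}$. A leaf $a$ is \emph{sound for $\Phi$} if, for all $x$ and $\beta$, the inclusion $[\beta]\subseteq Z_a(x)$ implies that $\beta$ extends a member of $\Phi$. In a \emph{protocol for $\Phi$} some leaves are declared \emph{faulty}, and all other leaves are sound for $\Phi$. Let $\Bad$ be the set of pairs consistent with some faulty leaf, and let $Z(x):=\{y_x:(x,y)\in\Bad\}$.

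Given a distribution $\mu$ on $[\xi]^\omega$, choose a uniform row $x$, an independent $z\sim\mu$, and a uniform column $y$ with $y_x=z$. We define two quantities:
\begin{itemize}
\item the \emph{error} is $\Pr[(x,y)\in\Bad]$;
\item the \emph{projected error} is $\Pr[z\in Z(x)]$.
\end{itemize}
The second can be much larger, since one bad column suffices to put $z$ into $Z(x)$.

Call $B\subseteq[\xi]^P$ \emph{unate} if for every position $v\in P$ there is a value $c$ such that $B$ is closed under changing the entry at $v$ to $c$. Fixing some entries of a unate set leaves a unate set. Every set of the form $\{y:\sum_v h_v(y(v))<\theta\}$ is unate: take for $c$ a minimizer of $h_v$. A set of columns is \emph{blockwise unate} if fixing all entries outside any one block always leaves a unate set. A protocol is \emph{unate} if, for every faulty leaf $a$ and every row $x$, the set $\{y:g_a(y)<f_a(x)\}$ is blockwise unate.

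\begin{lem}\label{prot}
Let $\mu$ be arbitrary. A $\delta$-random cutting planes refutation with $k$ lines yields a unate protocol with at most $k$ nodes and error at most $\delta$:
\begin{enumerate}
\item for $\PHP$, with table size $M=\lfloor n/\omega\rfloor$, if it refutes $\CC$;
\item for $\Psi$, with table size $M$, $\omega=N$ and $\xi=2$, if it refutes $\Psi^{(M)}$.
\end{enumerate}
\end{lem}

\begin{proof}
We attach to each pair $(x,y)$ a truth assignment in which the variables $q$ depend only on $x$ and all other variables only on $y$.

In case (1), identify $[\omega]\times[M]$ with a subset of $[n]$. The $u$-th clique vertex is $(u,x_u)$, and $y$ is the coloring. Two vertices are joined if they lie in different blocks and have different colors. The vertices outside the blocks are isolated and have color $1$. Only a clause $\{\neg q_{ui},\neg q_{vj},p_{ij}\}$ can be false, and then $y_x(u)=y_x(v)$. In case (2), let $q_{ia}$ be true iff $x_i=a$, and let $y(i,a)$ give the value of $r_{ia}$. Only a clause made from some $D\in\Psi$ can be false, and then $y_x$ falsifies $D$.

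By averaging, there is $\bs$ such that the assignment of a random pair falsifies $\Delta_\bs$ with probability at most $\delta$. The nodes are the lines of $\pi_\bs$, the children of a line are its premises, and the faulty leaves are the lines taken from $\Delta_\bs$. After moving the variables $q$ and the constant to one side, line $a$ reads $g_a(y)\ge f_a(x)$. A node is therefore consistent exactly when its line is false, and we have a protocol.

A leaf that is never false is sound. In case (1), a term all of whose extensions satisfy $z_u=z_v$ must give $u$ and $v$ the same value. In case (2), a term all of whose extensions falsify $D$ must falsify $D$. So all leaves that are not faulty are sound.

Finally, fix $y$ outside one block. Every variable $p$ or $r$ then depends on at most one entry of this block, because there are no edges inside a block. Hence $g_a$ is a sum of functions of single entries, and the protocol is unate.
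\end{proof}

\section{Simulation along one row}\label{s3}

A set $L\subseteq[\xi]^P$ \emph{shatters} $T\subseteq P$ if every function from $T$ to $[\xi]$ is the restriction of a member of $L$. The \emph{density} of $L$ is $|L|/\xi^{|P|}$. The first lemma is a biased form of Pajor's version of the Sauer--Shelah lemma \cite{Paj}, and it is proved by the same induction.

\begin{lem}\label{shatter}
Let $L\subseteq[\xi]^P$ have density $\lambda$. Let $T$ contain each element of $P$ independently with probability $\rho$, where $0<\rho<1/\xi$. Then $L$ shatters $T$ with probability at least $\lambda^{\rho\xi}$.
\end{lem}

\begin{proof}
Put $\theta:=\rho\xi$. We use induction on $|P|$, and the cases $P=\emptyset$ and $L=\emptyset$ are trivial. Take $v\in P$. Let $L_c$ be the section of $L$ with value $c$ at $v$, let $\lambda_c$ be its density, and put $\lambda_*:=\max_c\lambda_c$.

Let $s$ be the number of values $c$ for which $L_c$ shatters $T':=T\setminus\{v\}$. If $s\ge1$ then $L$ shatters $T'$, and if $s=\xi$ then $L$ shatters $T'\cup\{v\}$. Given $T'$, the probability that $L$ shatters $T$ is thus at least
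$$(1-\rho)1_{s\ge1}+\rho\,1_{s=\xi}\ \ge\ (1-\theta)1_{s\ge1}+\rho s .$$
By induction, the expectation of the right side is at least
$$(1-\theta)\lambda_*^\theta+\rho\sum_c\lambda_c^\theta\ \ge\ (1-\theta)\lambda_*^\theta+\theta\lambda\lambda_*^{\theta-1}\ \ge\ \lambda^\theta .$$
The last step is the weighted inequality between arithmetic and geometric means.
\end{proof}

We identify a partial function from $[\omega]$ to $[m]$ with its graph, which is a set of positions. The next lemma plays the role of the full range lemmas of \cite{GGKS,LMMPZ}, and like the latter it uses spread families. Those lemmas find one shattered row in a large set of rows. We need to describe all rows that are not shattered. Put
$$R:=96\,\xi\,\omega^3\ln^2m .$$

\begin{lem}\label{obstr}
Let $m\ge3$, let $J\subseteq[\omega]$, and let $L\subseteq[\xi]^{J\times[m]}$ have density at least $m^{-3\omega}$. There is a family $\mathcal O$ of nonempty partial functions from $J$ to $[m]$ such that:
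\begin{enumerate}
\item for each $s$, at most $R^s$ members of $\mathcal O$ have size $s$;
\item $L$ shatters every $x\in[m]^J$ that contains no member of $\mathcal O$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\rho:=1/(12\xi\omega\ln m)$ and $\kappa:=4\omega/\rho$, so that $R=2\kappa\omega\ln m$.

\medskip\noindent
{\bf Claim:} {\em Let $\mathcal N\subseteq[m]^J$ be a nonempty family with no member shattered by $L$. Then some nonempty $\sigma$ is contained in more than a $\kappa^{-|\sigma|}$ fraction of $\mathcal N$.}

\smallskip
Suppose not. Choose $T\subseteq J\times[m]$ as in Lemma \ref{shatter}, and let $X$ count the members of $\mathcal N$ contained in $T$. With $x,x'$ independent and uniform in $\mathcal N$,
$$\frac{\E X^2}{(\E X)^2}=\E\,\rho^{-|x\cap x'|}\le\E_x\sum_{\sigma\subseteq x}(\rho\kappa)^{-|\sigma|}\le\Big(1+\frac1{4\omega}\Big)^\omega\le e^{1/4}.$$
So $\Pr[X>0]\ge e^{-1/4}>1/2$. By Lemma \ref{shatter}, $L$ shatters $T$ with probability at least $e^{-1/4}$ as well. Hence some shattered $T$ contains a member of $\mathcal N$. Subsets of shattered sets are shattered, so this is a contradiction.

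\medskip
Start with the family of all $x\in[m]^J$ that are not shattered. While it is nonempty, take $\sigma$ from the claim, put it into $\mathcal O$, and delete all $x\supseteq\sigma$. Then (2) holds. Suppose that $t\geq 1$ sets of size $s$ are chosen. The family is nonempty just before the last of them is chosen, so $1\le m^\omega\exp(-(t-1)\kappa^{-s})$. Thus $t\le1+\kappa^s\omega\ln m\le R^s$.
\end{proof}

\begin{thm}\label{sim}
There is a constant $C_0$ such that the following holds for $m\ge(\omega\xi)^{C_0}$. Suppose that a contradictory set $\Phi$ has a protocol with table size $m$, with $k$ nodes and with projected error at most $\delta$ with respect to $\mu$. Then there is a set $\Gamma$ of terms such that
$$\mu([\Gamma])\le\delta+2m^{-1/2}$$
and $\Phi\cup\Gamma$ is refutable in width $3\lceil2\log k/\log m\rceil$. If no leaf is faulty, we can take $\Gamma=\emptyset$.
\end{thm}

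\begin{proof}
Put $w:=\lceil2\log k/\log m\rceil$. If $k>m^\omega$ then $3w\ge\omega$ and $\Gamma=\emptyset$ works. So assume $k\le m^\omega$. Choose $C_0$ large enough that
$$2\xi R\le\sqrt m,\qquad 2(1+m\xi)^\omega\le m^{2\omega},\qquad 2^m\ge m^3 .$$

We first discard some columns, in the manner of bottleneck counting \cite{HC}. This step does not depend on a row. A \emph{cell} is a pair $\gamma=(\alpha,\beta)$ of functions $\alpha:I\to[m]$ and $\beta:I\to[\xi]$ with a common domain $I\subseteq[\omega]$. A column $y$ \emph{matches} $\gamma$ if $y(i,\alpha(i))=\beta(i)$ for all $i\in I$. There are $(1+m\xi)^\omega$ cells.

Let $Y_0$ be the set of all columns and put $\ell:=\lceil m^{-3\omega}|Y_0|\rceil$. For $a=1,\dots,k$ and each cell $\gamma$, consider the columns in $Y_{a-1}$ that match $\gamma$. If there are fewer than $\ell$, call $\gamma$ \emph{void at $a$} and let $L_a(\gamma)$ consist of all of them. Otherwise let $L_a(\gamma)$ consist of $\ell$ of them with the smallest values of $g_a$, breaking ties arbitrarily. Put
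$$Y_a:=Y_{a-1}\setminus\bigcup_\gamma L_a(\gamma).$$
Since $|Y_0|\ge m^{3\omega}$, we have $\ell<2m^{-3\omega}|Y_0|$. Altogether at most $k(1+m\xi)^\omega\ell<|Y_0|$ columns are discarded, so $Y_k\ne\emptyset$.

Suppose that $\gamma$ has domain $I$ and is not void at $a$, and let $J:=[\omega]\setminus I$. The projection of $L_a(\gamma)$ to $J\times[m]$ has density at least $m^{-3\omega}$. Let $\mathcal O_a(\gamma)$ be the family that Lemma \ref{obstr} provides for this projection, listed in a fixed order.

For a node $a$ and a row $x$ we define a decision tree $T_{a,x}$ that queries a string $z\in[\xi]^\omega$. Suppose the answers so far form the term $\beta$ with domain $I$, and put $\gamma:=(x|_I,\beta)$. If $\gamma$ is void at $a$, or if $x$ contains no member of $\mathcal O_a(\gamma)$, the tree stops with \emph{outcome} $\beta$. Otherwise it takes the first $\sigma\in\mathcal O_a(\gamma)$ contained in $x$, queries $z_i$ for all $i\in\dom\sigma$, and repeats.

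\medskip\noindent
{\bf Claim 1:} {\em For each node $a$ and integer $h\ge0$, the probability over $x$ that $T_{a,x}$ has depth greater than $h$ is at most $m^{-(h+1)/2}$.}

\smallskip
A branch is described by the sets $\sigma_1,\dots,\sigma_t$ chosen along it and by the answers. The first $j-1$ sets and their answers determine the current cell. They therefore determine, without reference to $x$, the family from which $\sigma_j$ is taken. Hence there are at most $2^{s-1}(\xi R)^s$ descriptions with $\sum_j|\sigma_j|=s$, where $2^{s-1}$ counts the sequences of sizes.

The $\sigma_j$ have disjoint domains, so $x$ contains all of them with probability $m^{-s}$. The probability in the claim is thus at most
$$\frac12\sum_{s>h}(2\xi R/m)^s\le m^{-(h+1)/2}.$$

\medskip
Call $x$ \emph{good} if every $T_{a,x}$ has depth at most $w$ and $T_{k,x}$ has depth $0$. By Claim 1, a row fails to be good with probability at most $km^{-(w+1)/2}+m^{-1/2}\le2m^{-1/2}$. Conditioning on an event changes the mean of a $[0,1]$-valued variable by at most the probability of the complementary event. So we can fix a good row $x$ with
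$$\mu(Z(x))\le\delta+2m^{-1/2}.$$

Call an outcome $\beta$ of $T_{a,x}$ \emph{marked at $a$} if there is $y\in Y_a$ such that $\beta\subseteq y_x$ and $a$ is consistent with $(x,y)$.

\medskip\noindent
{\bf Claim 2:} {\em If $\beta$ is marked at $a$, then for every $z\in[\beta]$ there is $y'\in Y_{a-1}$ such that $y'_x=z$ and $a$ is consistent with $(x,y')$.}

\smallskip
Let $y$ witness that $\beta$ is marked, and put $\gamma:=(x|_{\dom\beta},\beta)$. The column $y$ matches $\gamma$ and lies in $Y_{a-1}\setminus L_a(\gamma)$. Hence $\gamma$ is not void at $a$, and $g_a(y')\le g_a(y)<f_a(x)$ for every $y'\in L_a(\gamma)$. Since the tree stopped, $x$ contains no member of $\mathcal O_a(\gamma)$. So $L_a(\gamma)$ shatters $\{(i,x_i):i\notin\dom\beta\}$. All members of $L_a(\gamma)$ match $\gamma$, and therefore one of them satisfies $y'_x=z$.

\medskip
Let $\Gamma$ be the set of terms marked at faulty leaves. By Claim 2, $[\Gamma]\subseteq Z(x)$.

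\medskip\noindent
{\bf Claim 3:} {\em Every term marked at a node $a$ belongs to $\Cl_{3w}(\Phi\cup\Gamma)$.}

\smallskip
We use induction on $a$. Let $\beta$ be marked at $a$. If $a$ is a faulty leaf, then $\beta\in\Gamma$. If $a$ is another leaf, then $[\beta]\subseteq Z_a(x)$ by Claim 2, and $\beta$ extends a member of $\Phi$ by soundness.

Now let $a$ have children $b$ and $b'$, possibly equal. Starting from $\beta$, run $T_{b,x}$ and then $T_{b',x}$, skipping queries whose answers are known. This is a decision tree whose branches end in terms $\beta'\supseteq\beta$ of size at most $3w$. By rule (2) it suffices to show that each such $\beta'$ is in the closure.

Take any $z\in[\beta']$, and take $y'$ from Claim 2. Some child, say $b$, is consistent with $(x,y')$, and $y'\in Y_{a-1}\subseteq Y_b$. So the outcome of $T_{b,x}$ on $z$ is marked at $b$, and it is in the closure by induction. The term $\beta'$ extends this outcome, so rule (1) applies.

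\medskip
The only outcome of $T_{k,x}$ is the empty term. It is marked at $k$, because $Y_k\ne\emptyset$ and node $k$ is always consistent. Claim 3 now gives the theorem.
\end{proof}

\section{Stability of the error}\label{s4}

Lemma \ref{prot} bounds the error, while Theorem \ref{sim} needs the projected error. We close this gap by fixing most entries of the tables.

For $W\subseteq[\xi]^P$ and $S\subseteq P$, let $W^S$ be the set of strings that agree outside $S$ with some member of $W$. We write $\Pr[W]$ for the density of $W$. The next lemma adapts Kane's argument on the average sensitivity of intersections of halfspaces \cite{Kane} to larger alphabets.

\begin{lem}\label{kane}
Let $P\ne\emptyset$, and let $W$ be a union of $d$ unate subsets of $[\xi]^P$. For uniform $v\in P$,
$$\E_v\Pr[W^{\{v\}}]\ \le\ \Pr[W]+\xi\sqrt{\frac{\ln(d+1)}{2|P|}} .$$
\end{lem}

\begin{proof}
Write $W=B_1\cup\dots\cup B_d$, where $B_j$ is closed under changing the entry at $v$ to $c_{jv}$. Put $F_j:=B_j\setminus\bigcup_{i<j}B_i$.

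A \emph{line in direction $v$} is a set of $\xi$ strings that agree outside $v$. Consider such a line that meets $W$, and let $B_j$ be the first set it meets. The point of the line with entry $c_{jv}$ at $v$ lies in $B_j$ and in no earlier set. Hence
$$\Pr[W^{\{v\}}]\le\xi\sum_j\Pr[\,y\in F_j\text{ and }y(v)=c_{jv}\,].$$
Put $X_j:=\sum_{v\in P}(\xi\cdot1_{y(v)=c_{jv}}-1)$. The sets $F_j$ partition $W$, so
$$\sum_{v\in P}\big(\Pr[W^{\{v\}}]-\Pr[W]\big)\le\sum_j\E[1_{F_j}X_j]\le\E\max(0,X_1,\dots,X_d).$$

Each $X_j$ is a sum of $|P|$ independent variables with mean $0$ and range of length $\xi$. Hoeffding's lemma gives $\E e^{tX_j}\le\exp(t^2\xi^2|P|/8)$. By Jensen's inequality, the expected maximum is at most $\ln(d+1)/t+t\xi^2|P|/8$ for every $t>0$. The infimum of this expression is $\xi\sqrt{|P|\ln(d+1)/2}$.
\end{proof}

\begin{thm}\label{unate}
There is a constant $C_1$ such that the following holds for $M\ge(\omega\xi)^{C_1}$. Suppose that a contradictory set $\Phi$ has a unate protocol with table size $M$, with $k$ nodes and with error at most $\delta$ with respect to $\mu$. Then there is a set $\Gamma$ of terms such that $\mu([\Gamma])\le\delta+M^{-1/15}$ and $\Phi\cup\Gamma$ is refutable in width at most $3+48\log k/\log M$.
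\end{thm}

\begin{proof}
Put $m:=\lfloor M^{1/7}\rfloor$. For large $C_1$ we have $m\ge(\omega\xi)^{C_0}$, $m\ge M^{1/8}$ and $4m^{-1/2}\le M^{-1/15}$. If $k>m^\omega$, the allowed width exceeds $\omega$ and $\Gamma=\emptyset$ works. So assume $k\le m^\omega\le\xi^{\omega m}$.

Fix $x$ and $z$. Let $P$ be the set of positions outside $x$, and identify the columns with $y_x=z$ with the elements of $[\xi]^P$. Let $W$ be the set of those for which $(x,y)\in\Bad$. It is a union of at most $k$ blockwise unate sets. Choose $S\subseteq P$ by taking $m-1$ distinct random positions from each block.

\medskip\noindent
{\bf Claim:} $\E_S\Pr[W^S]\le\Pr[W]+2m^{-1/2}$.

\smallskip
Choose the positions one at a time. Let $S'$ be the set chosen so far, and let the next position $v$ come from block $i$. The set $W^{S'}$ does not depend on the entries in $S'$. On the other positions it is the union of the $\xi^{|S'|}$ sections of $W$, and hence a union of at most $\xi^{2\omega m}$ blockwise unate sets.

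Fix the entries outside block $i$ and apply Lemma \ref{kane} to the remaining positions of this block, of which there are at least $M/2$. Then average over the fixed entries. Since $W^{S'\cup\{v\}}=(W^{S'})^{\{v\}}$, the expected increase in density is at most
$$\xi\sqrt{\ln(\xi^{2\omega m}+1)/M}\ \le\ \xi\sqrt{2\omega m\xi/M}.$$
There are fewer than $\omega m$ steps. As $\omega\xi\le m$ and $M\ge m^7$, the total increase is at most $\sqrt2\,(\omega m\xi)^{3/2}M^{-1/2}\le2m^{-1/2}$.

\medskip
Now choose $x,z,y$ as in the definition of the error, choose $S$ as above, and put $T:=S\cup x$. Let $A$ be the event that $(x,y')\in\Bad$ for some $y'$ that agrees with $y$ outside $T$ and satisfies $y'_x=z$. By the claim, $\Pr[A]\le\delta+2m^{-1/2}$. Fix $T$ and the entries of $y$ outside $T$ so that the conditional probability of $A$ obeys the same bound.

The set $T$ has $m$ positions in each block. Under this conditioning, $x$ is uniform among the rows contained in $T$, and $z$ is independent of $x$ with distribution $\mu$. Restrict the protocol to these rows and to the columns that have the fixed entries outside $T$. The sets $Z_a(x)$ can only shrink, so sound leaves stay sound.

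We obtain a protocol for $\Phi$ with table size $m$, whose projected error is the conditional probability of $A$. Theorem \ref{sim} gives $\Gamma$ with $\mu([\Gamma])\le\delta+4m^{-1/2}$, and width at most $3+6\log k/\log m\le3+48\log k/\log M$.
\end{proof}

\section{The lower bounds}\label{s5}

It remains to bound the width needed for $\PHP$ in the presence of extra terms. The following bound does not depend on the number of pigeons. Its proof is modeled on the perimeter argument from bootstrap percolation.

\begin{lem}\label{php}
Suppose that $[\Gamma]$ has density at most $\delta$ in $[\xi]^\omega$ and that $\PHP\cup\Gamma$ is refutable in width $w\ge1$. Then $w^2\ge(1-\delta)\xi$.
\end{lem}

\begin{proof}
We may assume that all terms in $\Gamma$ have size at most $w$. For $W\subseteq[\xi]^\omega$, let $\partial W$ be the number of pairs $(z,i)$ such that $z\in W$ and the line through $z$ in direction $i$ is not contained in $W$. If $z\in[\beta]\subseteq W$, only directions $i\in\dom\beta$ contribute at $z$. Thus $W_0:=[\Gamma]$ satisfies $\partial W_0\le w|W_0|$.

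Start with $W:=W_0$ and repeat the following step as long as possible. Find an injective term $\beta$ with $|\beta|<w$ and $[\beta]\not\subseteq W$, and an index $i\notin\dom\beta$, such that $[\beta\cup\{i\mapsto c\}]\subseteq W$ for every $c$ outside the range of $\beta$. Add $[\beta]$ to $W$.

\medskip\noindent
{\bf Claim 1:} {\em Throughout the process, $\partial W\le w|W|-(\xi/w)|W\setminus W_0|$.}

\smallskip
Consider one step. Let $F$ be the set of new points and put $b:=|\beta|$. Then $b\ge1$, since $F\ne\emptyset$. The new points contribute at most $b|F|$ pairs, and the old points gain none.

A line in direction $i$ that meets $F$ has at most $b$ new points, so there are at least $|F|/b$ such lines. Each has at least $\xi-b$ old points. Each is contained in $W$ after the step but not before it, so its old points lose their pairs in direction $i$. The change in $\partial W$ is therefore at most
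$$\Big(b-\frac{\xi-b}{b}\Big)|F|\ \le\ \Big(w-\frac\xi w\Big)|F| .$$

\medskip\noindent
{\bf Claim 2:} {\em The process ends with $W=[\xi]^\omega$.}

\smallskip
For the final $W$, consider the terms $\beta$ of size at most $w$ that are not injective or satisfy $[\beta]\subseteq W$. This set obeys rule (1) for $\PHP\cup\Gamma$. It obeys rule (2) because no further step is possible. So it contains $\Cl_w(\PHP\cup\Gamma)$, and in particular the empty term.

\medskip
The two claims give $0\le w-(\xi/w)(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $\mu$ be uniform and put $M:=\lfloor n/\omega\rfloor$. For large $C$ we have $M\ge\sqrt n$, $M\ge(\omega\xi)^{C_1}$ and $M^{-1/15}\le1/\omega\le(1-\delta)/2$. Apply Lemma \ref{prot}, Theorem \ref{unate} and Lemma \ref{php} to a refutation with $k$ lines. They give
$$3+48\,\frac{\log k}{\log M}\ \ge\ \sqrt{(1-\delta)\xi/2}.$$
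The right side exceeds $7$, and the bound follows.

(2) Put $t:=\min(\xi+1,\ \lceil1+2\sqrt{\xi\ln(1/\delta)}\,\rceil)$, and choose a random $t$-element set $I\subseteq[\omega]$. Consider the following decision tree. For each $u\in I$, it finds the first $i_u$ with $q_{ui_u}$ true, and then the first $z_u$ with $r_{i_uz_u}$ true.

If a search fails, a clause of type (1) or (4) is false. If $z_u=z_v$ for some $u\neq v$ in $I$, then either $i_u=i_v$ and a clause of type (2) is false, or a query to $p_{i_ui_v}$ finds a false clause of type (3) or (6). For each remaining branch, put the clause negating it into $\Delta_I$. The tree is then a refutation of $\CC\cup\Delta_I$ with $n^{O(t)}$ lines.

A truth assignment determines $z_u$ for all $u\in[\omega]$, where we put $z_u:=1$ if a search fails. It falsifies $\Delta_I$ only if $z$ is injective on $I$. This is impossible for $t=\xi+1$. For $t\le\xi$, Maclaurin's inequality bounds its probability by
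$$\frac{\binom\xi t(\omega/\xi)^t}{\binom\omega t}=\prod_{j<t}\frac{1-j/\xi}{1-j/\omega}\le\prod_{j<t}\Big(1-\frac j\xi+\frac j\omega\Big)\le e^{-t(t-1)/(4\xi)}\le\delta. \qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{lift}]
(1) Consider the finitely many sets $\Gamma$ for which $\Psi\cup\Gamma$ is refutable in width at most $3+48\log k/\log M$. By Lemma \ref{prot} and Theorem \ref{unate}, for every $\mu$ one of them satisfies $\mu([\Gamma])\le\delta+M^{-1/15}$. As in \cite{PT}, the minimax theorem gives a distribution on these sets such that $\Pr_\Gamma[z\in[\Gamma]]\le\delta+M^{-1/15}$ for every $z$. This is the required random resolution refutation.

(2) For a clause $D$ and a choice $a=(a_i)$ of pointers for its variables, form $D^a$ by renaming each $z_i$ to $r_{ia_i}$ and adding the literals $q_{i1},\dots,q_{i,a_i-1},\neg q_{ia_i}$. If $D\in\Psi$, then $D^a$ contains a clause of $\Psi^{(M)}$.

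Let $D$ be the resolvent of $D_0$ and $D_1$ on $z_i$. For each $b\in[M]$, extend $a$ by $a_i:=b$ and resolve the corresponding translations of $D_0$ and $D_1$ on $r_{ib}$. This gives $D^a\cup\{q_{i1},\dots,q_{i,b-1},\neg q_{ib}\}$. Resolving $\{q_{i1},\dots,q_{iM}\}$ with these clauses, for $b=M,\dots,1$, gives $D^a$. There are at most $(2N+1)^w$ clauses of width at most $w$, so the translated refutation has $M^{O(w)}$ lines.

Its extra axioms are the clauses $D^a$ for the $D\in\Delta_\bs$ that $\pi_\bs$ uses. Given a truth assignment, let $z_i$ be the value of $r_{ia}$ for the first $a$ with $q_{ia}$ true, or $0$ if there is no such $a$. The assignment falsifies $D^a$ only if $z$ falsifies $D$. So the error is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Put $m:=\lfloor n^{1/4}\rfloor$ and let $\mu$ be uniform. Take disjoint $m$-element sets $T_1,\dots,T_\omega\subseteq[n]$, with union $T$, and a coloring of $[n]\setminus T$. Regard the $T_i$ as the blocks. A row $x$ then determines a clique $K_x$, and a column $y$ determines a coloring $\chi_y$ of $[n]$.

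Number the $k$ nodes of the circuit so that each gate follows its inputs and the output is last. Let $f_a(x)$ and $g_a(y)$ be the values of node $a$ on $K_x$ and on $G_{\chi_y}$. The gates are monotone, so this is a protocol. The leaf of an edge variable is consistent only if the edge joins the clique vertices in two blocks $u\ne v$ and $y_x(u)=y_x(v)$. Such a leaf is sound for $\PHP$. Declare the oracle inputs faulty.

To choose the blocks, sample $K,\chi,H$ conditioned on $H$ avoiding the vertices of $K$. The event in the theorem now has probability at most $\delta+\omega/\sqrt n$. List the vertices of $K$ in random order as $x_1,\dots,x_\omega$. Complete each $x_i$ to a set $T_i$ with $m-1$ random vertices of $H$, keeping the sets disjoint. By symmetry, given the sets $T_i$ and the colors outside $T$, the row $x$ and the string $z:=(\chi(x_i))_i$ are uniform and independent.

Suppose $z\in Z(x)$. Then $h_j(K)>h_j(G_{\chi'})$ for some $j$ and some $\chi'$ that differs from $\chi$ only on $T\setminus\{x_1,\dots,x_\omega\}$. This set lies in $H$, so $G_\chi-H$ is a subgraph of $G_{\chi'}$. By monotonicity, $h_j(K)>h_j(G_\chi-H)$.

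Hence some choice of the blocks and of the colors outside $T$ gives projected error at most $\delta+\omega/\sqrt n$. For large $C$ we have $m\ge(\omega\xi)^{C_0}$ and $\omega/\sqrt n+2m^{-1/2}\le(1-\delta)/2$. Theorem \ref{sim} and Lemma \ref{php} give
$$3+6\,\frac{\log k}{\log m}\ \ge\ \sqrt{(1-\delta)\xi/2}\ >\ 7,$$
and the bound follows.
\end{proof}

Random axioms do shorten the refutations in Theorem \ref{main}. The set $\PHP$ is not refutable in width $\xi$, because the non-injective terms obey rules (1) and (2). So Theorem \ref{sim}, with no faulty leaves, gives the bound $n^{\Omega(\xi)}$ for ordinary cutting planes (cf.\ \cite{dRV}). For $\omega\ge2\xi$ and parameters as in Theorem \ref{main}, constant error therefore lowers the exponent from order $\xi$ to order $\sqrt\xi$, and no further.

\end{document}
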